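\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.05in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{E\arabic{assumption}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\CR}{\mathrm{CR}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\logit}{logit}

\title{Linear convergence of evolution strategies to nonsmooth and degenerate local minima by covariance matrix adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}

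\begin{document}
\maketitle

\begin{abstract}
Evolution strategies with step-size adaptation converge linearly to a local minimum which has a nondegenerate quadratic model.
A typical minimum of a nonsmooth function has no such model, since it lies on a sharp and curved ridge. We show that on a ridge linear convergence can fail for every step-size rule, and we prove that covariance matrix adaptation restores it.
Our result covers all the local minima of generic locally Lipschitz semialgebraic functions, nondegenerate minimax problems, and a classical family of smooth minima with a singular Hessian. No convexity is assumed.
The algorithm is the rank-$\mu$ update of CMA-ES with a small expansion term and an adaptive parent number. Its population size is fixed and polynomial in the dimension.
Started near the minimum, it converges linearly with high probability, and we compute its rate up to a factor arbitrarily close to one. At a generic nonsmooth minimum, this rate depends on the function only through the dimension of the ridge.
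We also prove that xNES reaches a precision $\xi$ at the same minima in $O(\log\frac1\xi\log\log\frac1\xi)$ evaluations.
The proofs rest on a Gaussian integration by parts along an anisotropic dilation.
\end{abstract}

\tableofcontents

\section{Introduction}

We want to minimize a function $f\colon\R^d\to\R$ by comparing its values only.
Evolution Strategies (ES) do so by drawing a population from a normal distribution and moving this distribution towards the best points.
Some of them adapt a single step size. Others, such as CMA-ES \cite{HMK03} and xNES \cite{GSS10}, adapt a full covariance matrix.

Linear convergence of step-size adaptive ES has been studied on scaling-invariant functions through a normalized Markov chain \cite{AH16,TAH23}.
Gissler \cite{Gis26} recently reached multimodal functions. He showed that, near a smooth minimum with a positive definite Hessian, a run coincides with high probability with a run on the quadratic model. He left covariance matrix adaptation open.
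With covariance matrix adaptation, the linear convergence results that we know of concern convex quadratic functions \cite{Gis24,GK22}, or keep the condition number of the matrix bounded \cite{AAGM22}.
A recent analysis of the infinite-population limit on quadratic functions also needs an assumption on this condition number \cite{KA26}.

Nonsmoothness is one of the main reasons to use a derivative-free method, and these results do not reach it.
The minimum of a nonsmooth function typically lies on an \emph{active manifold} \cite{Lew02}: the function grows quadratically along the manifold and linearly across it.
A standard example \cite{LO13} is the nonsmooth Rosenbrock function
\begin{equation}\label{eq:rosen}
f(x)=8\abs{x_2-x_1^2}+(1-x_1)^2 \enspace.
\end{equation}
Its sublevel set $\{f<v\}$ has length of order $\sqrt v$ and width of order $v$. However small $v$ is, it is not even star-shaped about the minimum.
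An isotropic zoom at the minimum loses the direction of the ridge, and a covariance matrix which fits the sublevel sets has a condition number which tends to infinity.
Can an ES converge linearly to such a minimum, and what then replaces the rate of the quadratic model?

\paragraph{Contributions}
We first use the coupling of \cite{Gis26} to obtain a negative result: on a convex function with a sharp ridge, no step-size rule gives linear convergence (Proposition~\ref{prop:fail}).

We then consider minima $x^*$ at which $f$ is asymptotically homogeneous under a dilation $x_i\mapsto v^{\alpha_i}x_i$, in affine coordinates that the algorithm does not know.
This class contains every local minimum of almost every linear perturbation of a locally Lipschitz semialgebraic function (Proposition~\ref{prop:examples}).
Our main result, Theorem~\ref{thm:main}, states that a rank-$\mu$ ES with fixed hyperparameters, started near $x^*$, converges linearly with high probability. Up to a factor $1\pm4\delta$, where $\delta>0$ is a tolerance of our choice, $\log(f(m_t)-f(x^*))$ decreases at the rate
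\[
\CR=\frac{\rho}{\gamma\,(\alpha_1+\dots+\alpha_d)} \enspace,
\]
where $m_t$ is the mean and $\rho,\gamma$ are two hyperparameters.
On an active manifold of codimension $k$, the sum of the exponents is $(d+k)/2$. With the same hyperparameters, the rate is thus at least half of the one on the sphere function.
The theorem also shows that the covariance matrix learns the dilation.
Theorem~\ref{thm:xnes} gives linear convergence at the same minima for the update rules of xNES, with a population size which grows logarithmically with time.

The difficulty is to exclude that the covariance matrix collapses on the ridge before the minimum is reached.
For a fixed sublevel set, the update of the distribution tends to increase the logarithm of the mass of this set plus a small multiple of the entropy.
We show in Proposition~\ref{prop:balanced} that this functional has no degenerate approximate critical point, and that at its approximate critical points the mass varies with the level at a speed given by the exponents alone.
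Both facts come from two integrations by parts, one along the dilation and one along the shortest axis of the distribution.

\paragraph{Related works}
The stagnation of step-size adaptation on ridges is known from dynamical approximations and experiments, see \cite{AM08}.
Lewis and Overton \cite{LO13} observed numerically that BFGS converges linearly on functions such as \eqref{eq:rosen}, and that its metric identifies the active manifold. Theorem~\ref{thm:main} proves this behaviour for a comparison-based variable metric method.
Han and Lewis \cite{HL23} obtained a local linear rate for a first-order method on certain convex maxima of smooth functions.
On generic semialgebraic functions, the subgradient method of Davis and Jiang \cite{DJ22} needs $O(\log^3\frac1\xi)$ oracle calls locally. We need $O(\log\frac1\xi)$ evaluations, used only in comparisons, but our constant depends on the dimension and theirs does not.

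The ingredients of the algorithm have a history.
Maximizing the entropy under a slowly decreasing threshold is the principle of Gaussian adaptation \cite{KT81}.
Enlarging the estimated covariance matrix is a known remedy against premature convergence \cite{YG05}.
Lowering a threshold by a few ranks comes from nested sampling \cite{Ski06}, and the median success rule \cite{AAH13} also counts the points which beat a quantile of the previous population.
In the proofs, the use of Jensen's inequality to compare the masses of a sublevel set is due to \cite{DH97,AO13}, and the exponential drift argument to \cite{Haj82}.
Lemma~\ref{lem:ipp}(d) has an analogue for the exact minimizers of an entropy-regularized expectation of $f$ \cite[Proposition 1]{SOP}.
The local form of our theorems, and the summation of failure probabilities against an exponential moment, follow \cite{Gis26}.

\paragraph{Scope and limitations}
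Neither algorithm is the default CMA-ES, and neither has an evolution path.
The population size in Theorem~\ref{thm:main} is far above those used in practice, and the hyperparameters depend on an upper bound for a constant $M$ attached to the minimum.
We enclose the rate in a short interval but do not prove that it exists as a limit.
In Theorem~\ref{thm:xnes}, the hyperparameters depend on the initial step size and are not polynomial in $d$.
Minima whose sublevel sets fill a vanishing fraction of their convex hulls, such as that of $(x_2-x_1^2)^2+x_1^6$, are not covered.

\paragraph{Organization of the paper}
Section~\ref{sec:results} presents the algorithms and the results.
Section~\ref{sec:gauss} contains the estimates on Gaussian distributions, from which Theorems~\ref{thm:main} and~\ref{thm:xnes} are deduced in Sections~\ref{sec:proofmain} and~\ref{sec:proofxnes}.
Sections~\ref{sec:examples} and~\ref{sec:fail} prove Propositions~\ref{prop:examples} and~\ref{prop:fail}.

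\paragraph{Notation}
We write $\abs\cdot$ for the Euclidean norm, $\norm\cdot$ for the Frobenius norm and $\preceq$ for the order on symmetric matrices. A pair made of a vector and a matrix has the norm $\abs{(a,S)}=(\abs a^2+\norm S^2)^{1/2}$.
The integral of $\varphi$ under a measure $\nu$ is $\nu(\varphi)$, $x_+=\max(x,0)$, and $\logit q=\log\frac q{1-q}$.
The first $t$ populations generate the $\sigma$-field $\Fcal_t$.
The constant $C$ may change from line to line. In Sections~\ref{sec:gauss} and~\ref{sec:proofmain}, the constants hidden in $O(\cdot)$ are numerical.

\section{Local convergence with covariance matrix adaptation}\label{sec:results}

\subsection{Description of the algorithms}

Both algorithms update a pair $\theta_t=(m_t,\Sigma_t)$, from $m_0\in\R^d$ and $\Sigma_0=\sigma_0^2I$.
At iteration $t$ they draw an even number $\lambda$ of independent vectors $U^i\sim\mathcal N(0,I)$ and sort the points $X^i=m_t+\Sigma_t^{1/2}U^i$, so that $f(X^{1:\lambda})\le\dots\le f(X^{\lambda:\lambda})$. Equal values are ordered by index.
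Given a parent number $\mu$, they compute
\begin{equation}\label{eq:moments}
\hat a=\frac1\mu\sum_{i=1}^\mu U^{i:\lambda},\qquad
\hat S=\frac1\mu\sum_{i=1}^\mu U^{i:\lambda}(U^{i:\lambda})^\top,\qquad
m_{t+1}=m_t+\Sigma_t^{1/2}\hat a \enspace.
\end{equation}

\emph{The rank-$\mu$ ES} has a learning rate $c_\mu\in(0,1/2]$, an expansion parameter $\gamma\in(0,1)$ and an integer parameter $j\ge1$. We set $\rho=j/\lambda$.
It stores a threshold $v_t$, which is the value of the best discarded point of the previous population, with $v_0=-\infty$. Its update is
\begin{gather}
N=\#\{i: f(X^i)<v_t\},\qquad \mu=\max(N-j,\lambda/2),\qquad v_{t+1}=f(X^{\mu+1:\lambda}) \enspace,\label{eq:mu}\\
\Sigma_{t+1}=(1-c_\mu+c_\mu\gamma)\,\Sigma_t+c_\mu\,\Sigma_t^{1/2}\hat S\,\Sigma_t^{1/2} \enspace.\label{eq:cov}
\end{gather}
With $\gamma=0$ and $\mu=\lambda/2$, this is the rank-$\mu$ update of \cite{HMK03}.
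Rule \eqref{eq:mu} relaxes the selection when most points beat the threshold.

\emph{xNES} \cite{GSS10}, which we take with equal weights on the better half of the population, uses $\mu=\lambda/2$ and two learning rates $\eta_B,\eta_\sigma>0$:
\begin{equation}\label{eq:xnes}
\hat r=1-\frac{\tr\hat S}d,\qquad
\Sigma_{t+1}=\Sigma_t^{1/2}\exp\Big(\eta_B\big(\hat S-(1-\hat r)I\big)-\eta_\sigma\hat rI\Big)\Sigma_t^{1/2} \enspace.
\end{equation}

Both algorithms use $f$ through comparisons only. The law of an iteration is the same if $\Sigma_t^{1/2}$ is replaced by any other square root of $\Sigma_t$. Hence an invertible affine change of variables only affects the initial condition.

\subsection{Failure of step-size adaptation}

The $(\mu/\mu_w,\lambda)$-ES of \cite{Gis26} samples $m_t+\sigma_tU^i$ and sets
\begin{equation}\label{eq:stepsize}
m_{t+1}=m_t+c_m\sigma_tY_{t+1},\qquad Y_{t+1}=\sum_{i=1}^\mu w_iU^{i:\lambda} \enspace,
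\end{equation}
with fixed $\lambda$ and $\mu$, $c_m>0$ and positive weights $w_i$.

\begin{proposition}\label{prop:fail}
Let $d\ge4$ and $f(x)=x_1^2+\dots+x_{d-1}^2+\abs{x_d}$. For every $m_0$ and every sequence of $\Fcal_t$-measurable step sizes $\sigma_t>0$, the iterates \eqref{eq:stepsize} satisfy $\sum_t\abs{m_t}=\infty$ almost surely. In particular, they converge linearly to the minimum with probability zero.
\end{proposition}

\subsection{Assumptions and main results}

\begin{assumption}\label{ass:f}
After an invertible affine change of variables and the subtraction of a constant, $x^*=0$ and $f(0)=0$.
The function $f$ is measurable on $\R^d$. On a ball centred at $0$, it is Lipschitz and positive except at $0$.
There are $M\ge2$ and $A=\operatorname{diag}(\alpha_1,\dots,\alpha_d)$ with $1/M\le\alpha_i\le1$ such that, with $D_v:=\operatorname{diag}(v^{\alpha_1},\dots,v^{\alpha_d})$, for $x$ in this ball outside a Lebesgue-null set,
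\begin{equation}\label{eq:E1}
\abs{D_{f(x)}^{-1}x}\le M,\qquad
\abs{D_{f(x)}\nabla f(x)}\le Mf(x),\qquad
\frac{\nabla f(x)^\top Ax}{f(x)}\xrightarrow[x\to0]{}1 \enspace.
\end{equation}
\end{assumption}

The first two conditions say that the rescaled functions $f(D_v\,\cdot)/v$ have uniformly bounded sublevel sets and gradients at level one. The third is an asymptotic Euler identity.
We call $f$ \emph{weighted homogeneous} if in addition $f(D_vx)=vf(x)$ for all $x\in\R^d$ and $v>0$.
This is the case for the function of Proposition~\ref{prop:fail}. It is also the case for \eqref{eq:rosen}, which equals $8\abs{w-u^2}+u^2$ in the coordinates $u=x_1-1$, $w=x_2-2x_1+1$.

\begin{proposition}\label{prop:examples}
Assumption~\ref{ass:f} holds in each of the following cases.
\begin{enumerate}
\item[(a)] Near $x^*$, $f$ is a maximum of finitely many $C^2$ functions and $f(x)-f(x^*)\ge c\abs{x-x^*}^2$ for some $c>0$, and $0$ is in the relative interior of the convex hull of the active gradients at $x^*$. Then $\tr A=(d+k)/2$, where $k$ is the dimension of the span of these gradients.
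\item[(b)] $x^*$ is any local minimum of $f(x)=h(x)+z^\top x$, where $h\colon\R^d\to\R$ is locally Lipschitz and semialgebraic, and $z$ is outside a Lebesgue-null set which depends on $h$. Then $\tr A=(d+k)/2$, where $k$ is the codimension of the active manifold.
\item[(c)] $f=f_0+f_1$ is real analytic near $x^*=0$, the polynomial $f_0$ is positive except at $0$ and its monomials $x^n$ satisfy $\sum_i\alpha_in_i=1$, and those of $f_1$ satisfy $\sum_i\alpha_in_i>1$.
\end{enumerate}
\end{proposition}

Case (a) with a single function is a $C^2$ minimum with a positive definite Hessian. One can then take $M=3$ whatever the Hessian is.

\begin{assumption}\label{ass:param}
For some $\delta\in(0,1/20]$, the hyperparameters of the rank-$\mu$ ES satisfy
\[
\gamma\le\frac{\delta}{50\,dM^2},\qquad
\rho\le\frac{c_\mu\delta^3\gamma^3}{C_0M^5},\qquad
j\ge\frac{C_0d^2}{\delta^2} \enspace,
\]
where $C_0$ is a sufficiently large numerical constant.
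\end{assumption}

For fixed $M$, $\delta$ and $c_\mu$, this allows $\gamma$ of order $1/d$ and $\lambda$ of order $d^5$.

\begin{theorem}[Local linear convergence of the rank-$\mu$ ES]\label{thm:main}
Assume \ref{ass:f} and \ref{ass:param}, and let $\CR:=\rho/(\gamma\tr A)$.
There are $p>0$ and $C<\infty$ such that, for every $(m_0,\sigma_0)$, there is an event $\Ecal$ with
\begin{equation}\label{eq:prob}
\Prob(\Ecal^c)\le C\Big(\frac{\abs{m_0-x^*}+\sigma_0}{\sigma_0^{\delta}}\Big)^{p}
\end{equation}
on which $m_t\to x^*$ and
\begin{equation}\label{eq:rate}
-(1+4\delta)\CR\le\liminf_{t\to\infty}\frac{\log(f(m_t)-f(x^*))}t
\le\limsup_{t\to\infty}\frac{\log(f(m_t)-f(x^*))}t\le-(1-4\delta)\CR \enspace.
\end{equation}
On $\Ecal$, with the normalization of \ref{ass:f} and for all large $t$,
\begin{equation}\label{eq:learn}
t^{-C}D_{v_t}^2\preceq\Sigma_t\preceq t^{C}D_{v_t}^2 \enspace.
\end{equation}
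If $f$ is weighted homogeneous, then $\Prob(\Ecal)=1$ for every initial condition.
\end{theorem}

The bound \eqref{eq:prob} vanishes with $\sigma_0$ as soon as $\abs{m_0-x^*}\le\sigma_0^{2\delta}$. Away from $x^*$, the function is arbitrary.
The proof shows that the threshold $v_t$ also satisfies \eqref{eq:rate}.
In cases (a) and (b), \eqref{eq:learn} therefore says that $d-k$ eigenvalues of $\Sigma_t$ decay like $v_t$ and $k$ of them like $v_t^2$, and that the span of the long axes converges to the tangent space of the ridge.

\begin{theorem}[Local linear convergence of xNES]\label{thm:xnes}
Assume \ref{ass:f} and $\eta_B\le1/(4d)$. For every $\varepsilon\in(0,1)$ there is $s_\varepsilon>0$ with the following property.
Whenever $\abs{m_0-x^*}\le\sigma_0\le s_\varepsilon$, there are $\eta_\sigma>0$ and $K<\infty$, which depend only on $d$ and $\sigma_0$, such that xNES with population size $\lambda_t=2\lceil K\log(t+2)\rceil$ satisfies, with probability at least $1-\varepsilon$,
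\[
m_t\to x^*\qquad\text{and}\qquad\limsup_{t\to\infty}\frac1t\log\big(f(m_t)-f(x^*)\big)<0 \enspace.
\]
On this event, a precision $\xi$ costs $O(\log\frac1\xi\log\log\frac1\xi)$ evaluations.
\end{theorem}

\section{Gaussian distributions on a sublevel set}\label{sec:gauss}

\subsection{Notations}\label{sec:notations}

Until the end of Section~\ref{sec:proofxnes}, we assume \ref{ass:f} and use its coordinates. In them, $\Sigma_0$ is $\sigma_0^2$ times a fixed positive definite matrix.
Given $\delta\in(0,1/20]$, shrink the ball of \ref{ass:f} so that the ratio in \eqref{eq:E1} is in $[1-\delta,1+\delta]$ almost everywhere.
Let $\Omega$ be the set of points of this open ball at which $f<\bar v$. By \eqref{eq:E1}, we can take $\bar v>0$ so small that the closure of $\Omega$ is inside the ball.

Outside $\Omega$, we replace $f(x)$ by $\bar v+\abs x$. This does not change a run as long as all the sampled points are in $\Omega$.
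If $f$ is weighted homogeneous, the bounds hold on $\R^d$, and for Theorem~\ref{thm:main} we take $\Omega=\R^d$ and $\bar v=\infty$.
All level sets of $f$ are now Lebesgue-null, because a Lipschitz function has a zero gradient almost everywhere on a level set.

On $\Omega\setminus\{0\}$ we have $1/(2M)\le\abs{D_{f(x)}^{-1}x}\le M$.
The lower bound follows from $(1-\delta)f\le(D_f\nabla f)^\top AD_f^{-1}x$, and both bounds extend to every point by continuity.
As $\alpha_i\ge1/M$, we deduce, for $x\in\Omega$ and $v>0$,
\begin{equation}\label{eq:growth}
\min\big(1,\abs{D_v^{-1}x}/M\big)^M\le\frac{f(x)}v\le\max\big(1,2M\abs{D_v^{-1}x}\big)^M \enspace.
\end{equation}

We index the levels by $y=\log v$, and set $\bar y=\log\bar v$. For $\theta=(m,\Sigma)$ and $X\sim\mathcal N(m,\Sigma)$, let
\[
F_\theta(y):=\Prob\big(f(X)<e^y\big)>0 \enspace,
\]
and let $\nu$ be the law of $X$ given $f(X)<e^y$. With $u=\Sigma^{-1/2}(x-m)$, set
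\[
a:=\nu(u),\qquad S:=\nu(uu^\top),\qquad g_r:=\abs{(a,\,S-(1-r)I)}\quad(r\in\R) \enspace.
\]
The normalized mean and covariance matrix are $\tilde m=D_v^{-1}m$ and $\tilde\Sigma=D_v^{-1}\Sigma D_v^{-1}$. The eigenvalues of $\tilde\Sigma^{1/2}$ are $s_1\ge\dots\ge s_d$.
For a Lipschitz vector field $\zeta$, we put
\[
\partial^*\zeta(x):=\operatorname{div}\zeta(x)-\zeta(x)^\top\Sigma^{-1}(x-m) \enspace,
\]
and we denote by $b$ the value of $\nu(\partial^*\zeta)$ for $\zeta(x)=Ax$. All these quantities are functions of $(\theta,y)$.

\subsection{Integration by parts}

\begin{lemma}\label{lem:ipp}
For every $\theta$, the following holds on $(-\infty,\bar y)$, with $F=F_\theta$.
\begin{enumerate}
\item[(a)] $F$ is Lipschitz, and $b/(1+\delta)\le(\log F)'\le b/(1-\delta)$ almost everywhere.
\item[(b)] $1-F\le6M^2b$. Consequently $(\logit F)'\ge1/(12M^2)$ almost everywhere.
\item[(c)] For every $r\in\R$, $\abs{b-r\tr A}\le g_r\big(\abs{\tilde m}+(\tr\tilde\Sigma)^{1/2}\big)/s_d$.
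\item[(d)] If $r\in(0,1]$ and $S\preceq(1-r/2)I$, then $1/s_d\le16Mb\,r^{-3/2}$.
\item[(e)] $F\le M/s_1$ and $F\le M^d/(s_1\cdots s_d)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\ell=\log f$. For $h>0$, the function $\chi_h=\min(1,(y-\ell)_+/h)$ is Lipschitz with compact support in $\Omega$. With $\mathsf H_h=\{y-h<\ell<y\}$, an integration by parts gives
\begin{equation}\label{eq:ipp}
\E\big[\chi_h(X)\,\partial^*\zeta(X)\big]=\frac1h\E\big[\ind_{\mathsf H_h}(X)\,\nabla\ell(X)^\top\zeta(X)\big] \enspace.
\end{equation}
The left-hand side is bounded by $\E\abs{\partial^*\zeta(X)}$, and it tends to $F(y)\nu(\partial^*\zeta)$ as $h\to0$.
For $\zeta(x)=Ax$, the right-hand side is $(F(y)-F(y-h))/h$ times a factor in $[1-\delta,1+\delta]$. This proves (a). It also shows that, for every $y<\bar y$,
\begin{equation}\label{eq:shell}
\limsup_{h\to0}\frac1h\Prob(X\in\mathsf H_h)\le2bF(y) \enspace.
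\end{equation}

Replacing $f$ by $f(D_v\,\cdot)/v$ and $\theta$ by $(\tilde m,\tilde\Sigma)$ preserves the bounds on $f$ and the values of $F$ and $b$. It changes $u$ by an orthogonal map. We may therefore assume $v=1$.
Then $\abs x\le M$ on $\mathsf K=\{f<1\}$, and $\abs{\nabla\ell}\le Me^h$ on $\mathsf H_h$. By \eqref{eq:ipp} and \eqref{eq:shell},
\begin{equation}\label{eq:flux}
\abs{\nu(\partial^*\zeta)}\le2Mb\,\sup_{\mathsf K}\abs\zeta \enspace.
\end{equation}

(b) Suppose $s_1>2M$. Let $e$ be a unit eigenvector of $\Sigma$ for $s_1^2$, let $\bar x=\nu(x)$, and take $\zeta(x)=ee^\top(x-\bar x)$.
Then $\nu(\partial^*\zeta)=1-\operatorname{Var}_\nu(e^\top x)/s_1^2\ge3/4$, and $\abs\zeta\le2M$ on $\mathsf K$. So \eqref{eq:flux} gives $6M^2b\ge1$.

Suppose $s_1\le2M$. We use the inequality $\E\abs{\varphi(U)-\E\varphi(U)}\le\sqrt{\pi/2}\,\E\abs{\nabla\varphi(U)}$, valid for Lipschitz $\varphi$ and $U\sim\mathcal N(0,I)$ \cite{Pis86}.
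Apply it to $\varphi(u)=\chi_h(m+\Sigma^{1/2}u)$ and let $h\to0$. By \eqref{eq:shell}, $2F(1-F)\le\sqrt{\pi/2}\,s_1\cdot2MbF$, so $1-F\le3M^2b$.

The second claim follows from (a), since $(\logit F)'=(\log F)'/(1-F)$.

(c) Substituting $x=m+\Sigma^{1/2}u$ in the definition of $b$, and using $\tr(\Sigma^{1/2}A\Sigma^{-1/2})=\tr A$,
\[
b=r\tr A-(Am)^\top\Sigma^{-1/2}a-\tr\Big(\Sigma^{1/2}A\Sigma^{-1/2}\big(S-(1-r)I\big)\Big) \enspace.
\]
As $0\preceq A\preceq I$, we have $\abs{\Sigma^{-1/2}Am}\le\abs m/s_d$ and $\norm{\Sigma^{1/2}A\Sigma^{-1/2}}\le(\tr\Sigma)^{1/2}/s_d$.

(d) Let $e$ be a unit eigenvector of $\Sigma$ for $s_d^2$, let $R=2/\sqrt r$, and let $\psi$ be the projection of $\R$ onto $[-R,R]$. For $\zeta=s_d\,\psi(e^\top u)\,e$, Markov's inequality gives
\[
\nu(\partial^*\zeta)=\nu\big(\abs{e^\top u}<R\big)-\nu\big(\psi(e^\top u)\,e^\top u\big)\ge1-\frac{e^\top Se}{R^2}-e^\top Se\ge\frac r4 \enspace.
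\]
Since $\abs\zeta\le s_dR$, the claim follows from \eqref{eq:flux}.

(e) In an eigenbasis of $\Sigma$, the coordinates of $X$ are independent, and the $i$-th one is in $[-M,M]$ with probability at most $M/s_i$.
\end{proof}

\begin{lemma}\label{lem:cont}
Let $y_1\le y_2$ and $F_\theta(y_1)\ge1/4$. The distance between the pairs $(a,S)$ at $(\theta,y_1)$ and at $(\theta,y_2)$ is $O\big(d\,(F_\theta(y_2)-F_\theta(y_1))^{5/6}\big)$.
\end{lemma}

\begin{proof}
Let $T=(UU^\top,U)$ with $U=\Sigma^{-1/2}(X-m)$, and let $T_1$ be its expectation given $f(X)<e^{y_1}$. The distance is the norm of $\E[(T-T_1)\ind_{\{y_1\le\log f(X)<y_2\}}]/F_\theta(y_2)$.
Both $(\E\abs T^6)^{1/6}$ and $\abs{T_1}$ are $O(d)$, and H\"older's inequality concludes.
\end{proof}

\subsection{Balanced states}

If the moments $(\hat a,\hat S)$ were exact, the rank-$\mu$ ES would leave $\theta$ unchanged if and only if $g_\gamma=0$. Set
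\[
\beta:=\gamma\tr A,\qquad \bar g:=\frac{\delta\gamma^{3/2}}{64M^2} \enspace.
\]
We say that $(\theta,y)$ is \emph{balanced} if $y<\bar y$ and $g_\gamma\le\bar g$.
The next result is the key step of the paper. It assumes no bound on $\theta$.

\begin{proposition}\label{prop:balanced}
Let $\gamma\le\delta/(50dM^2)$. At a balanced state,
\[
\abs{b-\beta}\le\delta b,\qquad F_\theta(y)\ge1-\delta,\qquad s_d\ge\frac{\gamma^{3/2}}{16M} \enspace.
\]
\end{proposition}

\begin{proof}
Assume $v=1$ as above. Since $g_\gamma\le\gamma/2$, we have $S\preceq(1-\gamma/2)I$ and $S-aa^\top\succeq I/2$.
The second inequality gives $\frac12\tr\Sigma\le\nu(\abs x^2)\le M^2$. Hence $(\tr\Sigma)^{1/2}\le2M$ and $\abs m\le\abs{\nu(x)}+s_1\abs a\le2M$.
Parts (c) and (d) of Lemma~\ref{lem:ipp} yield
\[
\abs{b-\beta}\le\frac{4M\bar g}{s_d}\le64M^2\gamma^{-3/2}\,\bar g\,b=\delta b \enspace.
\]
Thus $b\le\gamma d/(1-\delta)\le\delta/(6M^2)$, and the other two claims follow from parts (b) and (d).
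\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proofmain}

\subsection{The potentials}

We assume \ref{ass:param}. Let $\bar\kappa:=\gamma d/\delta$, so that
\begin{equation}\label{eq:kappa}
\bar\kappa\le\frac1{50M^2},\qquad\frac1\delta\le\frac{\bar\kappa}\beta\le\frac M\delta \enspace.
\end{equation}
For $\kappa\in[0,\bar\kappa]$, define
\[
W^\kappa(\theta,y):=-\log F_\theta(y)-\frac\gamma2\log\det\Sigma+\kappa y \enspace.
\]
Then $W^\kappa=L+(\kappa-\beta)y$, where $L:=W^\beta$. For $y<\bar y$, Lemma~\ref{lem:ipp}(e) gives
\begin{equation}\label{eq:L}
L=-\log F_\theta(y)-\gamma\sum_i\log s_i\ \ge\ -(1-\gamma)\log F_\theta(y)-\gamma d\log M \enspace.
\end{equation}

We study one iteration $(\theta,y)\to(\theta',y')$, where $y<\bar y$ is the logarithm of the threshold.
The variables $V_i=F_\theta(\log f(X^i))$ are independent and uniform on $(0,1)$. Let $V_{(1)}<\dots<V_{(\lambda)}$ be their order statistics, and put
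\[
q=F_\theta(y),\qquad q'=F_\theta(y')=V_{(\mu+1)},\qquad Q=V_{(\lambda/2+1)}\le q' \enspace.
\]
Then $N=\#\{i:V_i<q\}$ almost surely. The variable $Q$ has the law $\mathrm{Beta}(\lambda/2+1,\lambda/2)$, so $\E[1/Q]=2$.

\subsection{Update of the distribution}

\begin{lemma}\label{lem:dist}
There is a random variable $\Theta\ge0$ such that
\[
W^\kappa(\theta',y')-W^\kappa(\theta,y')\le\Theta-\frac{c_\mu}{32}\min\big(g_\gamma(\theta,y'),1\big)^2 \enspace,
\]
with $\E\Theta\le32d^2/\lambda$ and $\Theta\le1+\frac6\lambda\sum_i\abs{U^i}^2+12\log(2^{d/2}/Q)$. This also holds for $y=-\infty$.
\end{lemma}

\begin{proof}
Let $\nu$, $a$, $S$ and $g=g_\gamma$ refer to $(\theta,y')$, and call $\Delta$ the difference to be bounded. Write $c=c_\mu$ and
\[
G=\hat S-(1-\gamma)I,\qquad B=I+cG\succeq I/2,\qquad\omega=\abs{(\hat a-a,\hat S-S)} \enspace.
\]
In the variable $u$, the old distribution is $\mathcal N(0,I)$ and the new one is $\mathcal N(\hat a,B)$.
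The ratio $F_{\theta'}(y')/F_\theta(y')$ is the $\nu$-integral of the ratio of their densities. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
-2\log\frac{F_{\theta'}(y')}{F_\theta(y')}\le\log\det B+\tr\big((B^{-1}-I)S\big)-a^\top B^{-1}a+(\hat a-a)^\top B^{-1}(\hat a-a) \enspace.
\end{equation}
Therefore
\begin{equation}\label{eq:Delta}
2\Delta\le(1-\gamma)\log\det B+\tr\big((B^{-1}-I)S\big)-a^\top B^{-1}a+2\abs{\hat a-a}^2 \enspace.
\end{equation}
Since $\log\det B\le c\tr\hat S$, $\abs a^2\le\tr S$ and $\abs{\hat a}^2\le\tr\hat S$, a first consequence is $\Delta\le3(\tr\hat S+\tr S)$.

For a finer bound, note that $B^{-1}-I=-cGB^{-1}$. For an eigenvalue $x$ of $G$, the inequalities $\log(1+cx)\le cx$ and $c\le1/2$ give
\[
(1-\gamma)\log(1+cx)-\frac{cx(1-\gamma+x)}{1+cx}\le-\frac{cx^2}{2(1+cx)} \enspace.
\]
Hence $(1-\gamma)\log\det B+\tr((B^{-1}-I)\hat S)\le-\frac c2\tr(G^2B^{-1})$. Moreover, by the Cauchy--Schwarz inequality,
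\[
\tr\big((B^{-1}-I)(S-\hat S)\big)\le\frac c4\tr(G^2B^{-1})+c\,\norm{B^{-1/2}(\hat S-S)}^2\le\frac c4\tr(G^2B^{-1})+\norm{\hat S-S}^2 \enspace.
\]
Let $h=\abs{(a,G)}$, so that $h\ge g-\omega$ and $B\preceq(1+h)I$. Then \eqref{eq:Delta} gives
\[
\Delta\le\omega^2-\frac{ch^2}{8(1+h)}\le\omega^2-\frac c{16}\min(h,1)^2\le2\omega^2-\frac c{32}\min(g,1)^2 \enspace.
\]
We can thus take $\Theta=\min\big(2\omega^2,\,1+3(\tr\hat S+\tr S)\big)$.
Its pointwise bound follows from $\tr\hat S\le\frac2\lambda\sum_i\abs{U^i}^2$ and from $\tr S\le4\log\nu(e^{\abs u^2/4})\le4\log(2^{d/2}/Q)$.

It remains to bound $\E\omega^2$. Since $j\ge1$, the event $\{\mu=k\}$ depends only on $V_{(k+1)},\dots,V_{(\lambda)}$.
Hence, given $(\mu,y')$, the selected points taken in random order are independent with law $\nu$.
As $\E[\abs{U^1}^2+\abs{U^1}^4]\le4d^2$, we get $\E[\omega^2\mid\mu,y']\le4d^2/(\mu q')$, and so $\E\omega^2\le16d^2/\lambda$.
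\end{proof}

\subsection{Update of the threshold}

\begin{lemma}\label{lem:thr}
Let $\Xi=(\log(q/q'))_+$ and $\Upsilon=\frac14(\logit Q-\log3)_+$. On $\{y'<\bar y\}$,
\begin{equation}\label{eq:thr}
W^\kappa(\theta,y')-W^\kappa(\theta,y)\le\Xi+\Upsilon-\kappa(y-y')_+ \enspace.
\end{equation}
Moreover $\E\Upsilon=O(1/\lambda)$ and $\E\Xi\le2\rho$. If $q\ge3/5$, then $\E\abs{\Xi-\rho/q}\le\delta\rho/10$.
\end{lemma}

\begin{proof}
The left-hand side of \eqref{eq:thr} is $\log(q/q')+\kappa(y'-y)$, which settles the case $y'\le y$.
If $y<y'<\bar y$, then $\mu=\lambda/2$ and $q'=Q$.
By Lemma~\ref{lem:ipp}(b) and \eqref{eq:kappa}, the left-hand side is at most $\phi(Q)-\phi(q)$, where $\phi(x)=-\log x+\frac14\logit x$.
The function $\phi$ decreases on $(0,3/4]$ and $\phi'\le\frac14\logit'$, so $\phi(Q)-\phi(q)\le\Upsilon$.

Next, $\Upsilon\le\ind_{\{Q>3/4\}}/(1-Q)$. The expectation of this bound is $\lambda/(\lambda/2-1)$ times the probability that a $\mathrm{Beta}(\lambda/2+1,\lambda/2-1)$ variable exceeds $3/4$. This probability is $O(1/\lambda)$ by Chebyshev's inequality.

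Given $N$, the ratios $V_i/q$ which are less than one are independent and uniform.
By R\'enyi's representation of order statistics, $\Xi$ then has the law of $\sum_{\mu<i\le N}E_i/i$, with independent standard exponential variables $E_i$.
This sum has at most $j$ terms and $\mu\ge\lambda/2$. Its mean is thus at most $2\rho$, and its variance at most $4\rho^2/j$.

Let $q\ge3/5$. With probability $1-O(1/\lambda)$ we have $N\ge\lambda/2+j$, and the conditional mean then lies in $[j/N,j/(N-j)]$.
Since $\E\abs{N/\lambda-q}\le\lambda^{-1/2}$, we obtain $\E\abs{\Xi-\rho/q}=O\big(\rho(j^{-1/2}+\rho)\big)$. This is at most $\delta\rho/10$ by \ref{ass:param}.
\end{proof}

\subsection{Drift of the potentials}

Let $L_*:=\log2+\gamma d\log(16M\gamma^{-3/2})$. By Proposition~\ref{prop:balanced}, $L\le L_*$ at every balanced state.

\begin{proposition}\label{prop:drift}
Let $\kappa\in[0,\bar\kappa]$ and $-\infty<y<\bar y$. There is a random variable $Z$ such that $W^\kappa(\theta',y')-W^\kappa(\theta,y)\le Z$ on $\{y'<\bar y\}$, and
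\begin{enumerate}
\item[(i)] $\E Z\le(1+2\delta)\rho-(1-3\delta)\rho\kappa/\beta$,
\item[(ii)] $\E Z\le-\rho$ if $L(\theta,y)>L_*$,
\item[(iii)] $\E e^{\vartheta_0\abs Z}\le C$, where $\vartheta_0>0$ and $C$ do not depend on $(\theta,y)$.
\end{enumerate}
\end{proposition}

\begin{proof}
We add the bounds of Lemmas~\ref{lem:dist} and~\ref{lem:thr}. By \ref{ass:param}, $\E[\Theta+\Upsilon]=O(d^2\rho/j)\le\delta\rho/2$.
Consider the interval of levels $\mathsf J=\{y''\le y:F_\theta(y'')\ge qe^{-3\rho}\}$.

\emph{Case 1: $(\theta,y'')$ is balanced for every $y''\in\mathsf J$.}
Here the threshold makes the progress. By Proposition~\ref{prop:balanced} and Lemma~\ref{lem:ipp}(a), $q\ge1-\delta$ and $(\log F_\theta)'\le\beta/(1-\delta)^2$ almost everywhere on $\mathsf J$.
Hence $(y-y')_+\ge(1-\delta)^2\min(\Xi,3\rho)/\beta$, and we take
\[
Z=\Theta+\Upsilon+\Xi-(1-\delta)^2\frac\kappa\beta\min(\Xi,3\rho) \enspace.
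\]
Lemma~\ref{lem:thr} gives $\E\Xi\le(1+3\delta/2)\rho$ and $\E\min(\Xi,3\rho)\ge(1-\delta/10)\rho$, which proves (i). There is nothing to prove for (ii), since $L(\theta,y)\le L_*$.

\emph{Case 2: $g_\gamma(\theta,y'')>\bar g$ for some $y''\in\mathsf J$.}
Here the distribution makes the progress. We claim that there is an event $\mathcal B$ of probability at least $1/2$ such that $g_\gamma(\theta,y')\ge\bar g/2$ on $\mathcal B\cap\{y'<\bar y\}$.

If $q<3/5$, take $\mathcal B=\{Q\le3/4\}$. On this event $q'\le3/4$, so $(\theta,y')$ is not balanced, by Proposition~\ref{prop:balanced}.

If $q\ge3/5$, take $\mathcal B=\{0<\Xi\le3\rho\}$. Outside this event $\abs{\Xi-\rho/q}\ge\rho$, so $\Prob(\mathcal B)\ge1-\delta/10$. On $\mathcal B$ we have $y'\in\mathsf J$.
By Lemma~\ref{lem:cont}, $g_\gamma$ varies by $O(d\rho^{5/6})$ on $\mathsf J$. By \ref{ass:param} and $d\gamma\le1$, we have $d\rho^{5/6}\le C_0^{-5/6}\delta\gamma^{3/2}/M^2$, so this variation is at most $\bar g/2$. The claim follows.

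We take
\[
Z=\Theta+\Upsilon+\Xi-\frac{c_\mu\bar g^2}{128}\ind_{\mathcal B} \enspace.
\]
By \ref{ass:param}, $c_\mu\bar g^2\ge C_0\rho M/(64^2\delta)$. Hence $\E Z\le3\rho-c_\mu\bar g^2/256\le-\rho M/\delta$, which gives (ii), and (i) by \eqref{eq:kappa}.

In both cases, $\abs Z\le C\big(1+\sum_i\abs{U^i}^2-\log Q-\log(1-Q)\big)$. Each of these terms has a law which does not depend on the state, and a finite exponential moment. H\"older's inequality gives (iii).
\end{proof}

\subsection{Conclusion}

Let $y_t=\log v_t$, $W^\kappa_t=W^\kappa(\theta_t,y_t)$ and $L_t=L(\theta_t,y_t)$ for $t\ge1$.
Let $\tau$ be the first $t\ge1$ such that the $t$-th population has a point outside $\Omega$. Then $y_t<\bar y$ for $1\le t<\tau$.
We take $\Ecal=\{\tau=\infty\}$, with a null set removed. If $f$ is weighted homogeneous, then $\tau=\infty$ and Step 1 is not needed.

We use twice the following consequence of (iii) and of $e^x\le1+x+x^2e^{\abs x}$. For every small enough $\vartheta\in(0,1)$ there is $\varrho<1$ such that
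\begin{equation}\label{eq:exp}
\E Z\le-\rho\quad\Longrightarrow\quad\E e^{\vartheta Z}\le\varrho \enspace.
\end{equation}

\emph{Step 1: the probability of $\Ecal$.}
Write $W_t=W_t^{\bar\kappa}$. By (i), \eqref{eq:kappa} and \eqref{eq:exp},
\begin{equation}\label{eq:decay}
\E\big[e^{\vartheta W_t}\ind_{\{\tau>t\}}\big]\le\varrho^{t-1}\,\E\big[e^{\vartheta W_1}\ind_{\{\tau>1\}}\big] \enspace.
\end{equation}
On $\{\tau>t\}$, a point of the next population leaves $\Omega$ with conditional probability $\pi_t=1-F_{\theta_t}(\bar y)$. Lemma~\ref{lem:ipp}(b) gives
\[
\pi_t\le\frac1{F_{\theta_t}(y_t)}\exp\Big(-\frac{\bar y-y_t}{12M^2}\Big) \enspace.
\]
Since $\bar\kappa-\beta\le(1-\gamma)/(12M^2)$, it follows from \eqref{eq:L} that $\pi_t^{1-\gamma}\le Ce^{W_t}$. As $\pi_t\le1$, we get $\pi_t\le Ce^{\vartheta W_t}$.
Now $\Prob(\tau=t+1)\le\lambda\E[\pi_t\ind_{\{\tau>t\}}]$, so \eqref{eq:decay} yields
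\[
\Prob(1<\tau<\infty)\le C\,\E\big[e^{\vartheta W_1}\ind_{\{\tau>1\}}\big] \enspace.
\]

Let $r_0=\abs{m_0}+\sigma_0$. On $\{\tau>1\}$, the Lipschitz property gives $v_1\le Cr_0(1+\max_i\abs{U^i})$. Moreover $F_{\theta_0}(y_1)=Q$ and $\gamma d=\delta\bar\kappa$. By Lemma~\ref{lem:dist},
\[
W_1\le\bar\kappa\log(r_0/\sigma_0^\delta)+C+\Theta-\log Q+\bar\kappa\log\big(1+\max_i\abs{U^i}\big) \enspace.
\]
For $\vartheta$ small enough and $p=\vartheta\bar\kappa$, we obtain $\Prob(1<\tau<\infty)\le C(r_0/\sigma_0^\delta)^p$. Finally, $\Prob(\tau=1)\le Cr_0^p$ by Markov's inequality.
This proves \eqref{eq:prob} for $\sigma_0\le1$. For $\sigma_0>1$, it holds with any $C\ge1$.

\emph{Step 2: the rate of the threshold.}
The variables $Z$ of the successive iterations have bounded conditional variances. By (i) and the strong law of large numbers for martingales, almost surely on $\{\tau=\infty\}$,
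\[
\limsup_{t\to\infty}\frac{W^\kappa_t}t\le(1+2\delta)\rho-(1-3\delta)\rho\frac\kappa\beta \enspace.
\]
By \eqref{eq:L}, $W_t^\kappa\ge(\kappa-\beta)y_t-C$. Recall that $\CR=\rho/\beta$.
The choice $\kappa=0$ gives $\liminf y_t/t\ge-(1+2\delta)\CR$. The choice $\kappa=\bar\kappa$, for which $\bar\kappa/\beta\ge20$, gives
\[
\limsup_{t\to\infty}\frac{y_t}t\le-\Big(1-3\delta-\frac{5\delta}{\bar\kappa/\beta-1}\Big)\CR\le-(1-4\delta)\CR \enspace.
\]

\emph{Step 3: the covariance matrix.}
Take $\kappa=\beta$. By (ii), (iii) and \eqref{eq:exp},
\[
\E\big[e^{\vartheta L_{t+1}}\ind_{\{\tau>t+1\}}\mid\Fcal_t\big]\le\varrho\,e^{\vartheta L_t}\ind_{\{\tau>t\}}+C \enspace.
\]
Hence $\sup_t\E[e^{\vartheta L_t}\ind_{\{\tau>t\}}\mid\Fcal_1]<\infty$. By the Borel--Cantelli lemma, almost surely on $\{\tau=\infty\}$, $L_t\le\frac2\vartheta\log t$ for large $t$.
Then \eqref{eq:L} gives $F_{\theta_t}(y_t)\ge t^{-C}$ and $s_1\cdots s_d\ge t^{-C}$. Lemma~\ref{lem:ipp}(e) gives $s_1\le t^C$, and therefore $s_d\ge t^{-C}$. This is \eqref{eq:learn}.

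\emph{Step 4: the mean.}
The point $m_t$ is an average of points of $\{f<v_t\}$, so $\abs{D_{v_t}^{-1}m_t}\le M$. Thus $m_t\to0$, and $f(m_t)\le Cv_t$ for large $t$ by \eqref{eq:growth}.

Conversely, $\hat a$ is the average of the $U^i$ over one of at most $2^\lambda$ sets of indices, and each such average has a bounded density.
Hence $\Prob(\abs{\Sigma_t^{-1/2}m_{t+1}}\le t^{-2})\le Ct^{-2}$.
By the Borel--Cantelli lemma and \eqref{eq:learn}, $\abs{D_{v_t}^{-1}m_{t+1}}\ge t^{-C}$ for large $t$. Then $f(m_{t+1})\ge t^{-C}v_t$ by \eqref{eq:growth}.
Together with Step 2, this proves \eqref{eq:rate} and the theorem. \qed

\section{Proof of Theorem~\ref{thm:xnes}}\label{sec:proofxnes}

We use the notations of Section~\ref{sec:notations} with $\delta=1/20$.
Let $y_t=\log v_t$ now be the median level, $F_{\theta_t}(y_t)=1/2$, and let $a,S,b,s_i$ refer to $(\theta_t,y_t)$.
Put $P_t=s_1\cdots s_d$ and $\omega_t=\abs{(\hat a-a,\hat S-S)}$.
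The expansion term is replaced by the fact that $\det\Sigma_t$ varies slowly.

\begin{lemma}\label{lem:xnes}
There is $C_1=C_1(d,M,\eta_B)$ with the following property. Let $R\ge C_1$ and $\eta_\sigma\le1/(C_1R^3)$.
If $y_t<\bar y$, $P_t\ge1/R$ and $\omega_t\le\eta_\sigma/C_1$, then
\[
y_{t+1}\le y_t-\frac{\eta_\sigma}{C_1R}\qquad\text{and}\qquad P_{t+1}\ge\frac1R \enspace.
\]
\end{lemma}

\begin{proof}
The constants below depend only on $(d,M,\eta_B)$, and $C_1$ is chosen last.
At any state with $y<\bar y$ and $F_\theta(y)\ge1/2$,
\begin{equation}\label{eq:median}
\tr S\le2d,\qquad s_1\le2M,\qquad\abs{\tilde m}\le M+s_1\abs a\le C \enspace.
\end{equation}
In particular $1/s_d\le CR$ at $(\theta_t,y_t)$.
Let $r=1-\tr S/d\in[-1,1]$ and $h=g_r$. By Lemma~\ref{lem:ipp}(b) and (c), $b\ge1/(12M^2)$ and $\abs{b-r\tr A}\le CRh$.
So there is $C_2$ such that $h\le1/(C_2R)$ implies $r\ge r_1:=1/(24dM^2)$, $b\le2d$ and $S\preceq(1-r_1/2)I$. With Lemma~\ref{lem:ipp}(d), we get the alternative
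\begin{equation}\label{eq:alt}
h>\frac1{C_2R}\qquad\text{or}\qquad\Big(r\ge r_1\ \text{ and }\ P_t\ge\frac1C\Big) \enspace.
\end{equation}

We now bound $\Lambda:=\log(2F_{\theta_{t+1}}(y_t))$ from below. Inequality \eqref{eq:jensen} holds at any level, and we apply it at $y_t$ with $B$ equal to the exponential in \eqref{eq:xnes}.
Suppose first that $(\hat a,\hat S)=(a,S)$. Then $B=e^H$, where $H=\eta_BG-\eta_\sigma rI$ and $G=S-(1-r)I$ has trace zero.
As $\eta_\sigma\le\eta_B\le1/(4d)$, the eigenvalues of $H$ are in $[-1,1]$, so $I-e^{-H}\succeq H-H^2$. Therefore
\[
2\Lambda\ge\tr\big(H(S-I)\big)-2d\norm H^2+e^{-1}\abs a^2\ge\frac12\big(\eta_Bh^2+\eta_\sigma dr^2\big) \enspace.
\]
The right-hand side of \eqref{eq:jensen} is a smooth function of $(a,S,\hat a,\hat S)$, which ranges over a bounded set. In general we thus have
\[
\Lambda\ge\frac14\big(\eta_Bh^2+\eta_\sigma dr^2\big)-C\omega_t \enspace.
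\]
For $C_1$ large, this gives $\Lambda\ge\eta_\sigma/C$ in both cases of \eqref{eq:alt}, and $\Lambda\ge1/(CR^2)$ in the first one.

In particular $y_{t+1}<y_t$. For $y\in[y_{t+1},y_t]$, the state $(\theta_{t+1},y)$ satisfies \eqref{eq:median}. It also satisfies $1/s_d\le CR$, because $B\succeq I/C$ and lowering the level increases $s_d$.
By Lemma~\ref{lem:ipp}(a) and (c), $(\log F_{\theta_{t+1}})'\le CR$ on this interval. Hence $y_t-y_{t+1}\ge\Lambda/(CR)$, which proves the first claim.

Finally, since $\hat r\le1$,
\[
\log P_{t+1}-\log P_t\ge-\frac{d\eta_\sigma}2+(y_t-y_{t+1})\tr A \enspace.
\]
In the first case of \eqref{eq:alt}, the right-hand side is at least $-d\eta_\sigma/2+1/(CR^3)\ge0$. In the second, $P_{t+1}\ge P_t/e\ge1/C\ge1/R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:xnes}]
Let $Q$ be as in Section~\ref{sec:proofmain}. Given $Q$, the selected points are independent, with the law $\nu$ of the level at which $F_{\theta_t}=Q$. If $Q\ge1/4$, then $\nu(e^{\abs u^2/4})\le4\cdot2^{d/2}$.
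We combine Bernstein's inequality for the entries of $(\hat a,\hat S)$, Hoeffding's inequality for the deviation of $Q$ from $1/2$, and Lemma~\ref{lem:cont}. For $x\in(0,1]$, they give
\begin{equation}\label{eq:bern}
\Prob(\omega_t>x\mid\Fcal_t)\le C\exp(-\lambda_tx^3/C) \enspace.
\end{equation}

Let $\abs{m_0-x^*}\le\sigma_0$ with $\sigma_0$ small. Then $v_0\le C\sigma_0<\min(1,\bar v)$, so $P_0\ge1/R$ with $R=C\sigma_0^{-d}$.
Choose $\eta_\sigma=\sigma_0^{4d}$ and $K=\sigma_0^{-13d}$. For small $\sigma_0$, Lemma~\ref{lem:xnes} applies and $\eta_\sigma/(C_1R)\ge\sigma_0^{6d}$.
By \eqref{eq:bern}, the probability that some $\omega_t$ exceeds $\eta_\sigma/C_1$ is at most $C\sum_t(t+2)^{-\sigma_0^{-d}/C}$, which vanishes with $\sigma_0$.
Until this happens, an induction gives $v_t\le C\sigma_0\exp(-\sigma_0^{6d}t)$.

By \eqref{eq:median}, the points sampled from $\theta_t$ then satisfy $\abs{X^i}\le Cv_t^{1/M}(1+\abs{U^i})$. By Markov's inequality, each of them leaves $\Omega$ with probability at most $Cv_t^{26d}$.
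The probability that one ever does is at most
\[
C\sigma_0^{26d}\sum_t\lambda_t\exp(-\sigma_0^{6d}t)\le C\sigma_0^{26d}K\sigma_0^{-12d}=C\sigma_0^d \enspace.
\]
Outside these two events, the run is not affected by the modification of $f$, and $v_t$ decays geometrically. By \eqref{eq:median} and \eqref{eq:growth}, $m_t\to0$ and $f(m_t)\le Cv_t$ for large $t$.
The first $t$ iterations use $O(t\log t)$ evaluations, which gives the last claim.
\end{proof}

\section{Proof of Proposition~\ref{prop:examples}}\label{sec:examples}

Assume $x^*=0$ and $f(0)=0$. In cases (a) and (b), we use an orthogonal splitting $x=(u,w)\in\R^{d-k}\times\R^k$, with exponents $1/2$ on $u$ and $1$ on $w$.
Since $f$ is Lipschitz, the first two conditions of \eqref{eq:E1} follow from
\begin{equation}\label{eq:UV}
\abs x^2\le Cf(x),\qquad\abs w\le Cf(x),\qquad\abs{\nabla_uf(x)}\le C\abs x \enspace.
\end{equation}

\emph{Case (a).}
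Near $0$, $f=\max_if_i$, where the maximum runs over the functions active at $0$. Let $w$ be the component of $x$ in the span of the vectors $n_i=\nabla f_i(0)$.
The first bound of \eqref{eq:UV} is assumed. The condition on the relative interior gives $\max_in_i^\top x\ge\abs w/C$. Hence $f(x)\ge\abs w/C-C\abs x^2$, and the second bound follows.
At almost every $x$, we have $f(x)=f_i(x)$ and $\nabla f(x)=\nabla f_i(x)$ for some $i$. This gives the third bound, since $\nabla_uf_i(0)=0$.
By Taylor's formula, $f_i(x)$ and $\nabla f_i(x)^\top Ax$ are both equal to
\[
n_i^\top x+\tfrac12u^\top\nabla^2_{uu}f_i(0)\,u+o(\abs u^2+\abs w) \enspace.
\]
The remainder is $o(f(x))$, which proves the Euler condition.

\emph{Case (b).}
We use the following result of \cite[Section 3]{DJ22}, where $\partial f$ is the Clarke subdifferential.
For almost every $z$, at each local minimum of $f$, the function grows quadratically and there is a $C^2$ manifold $\mathcal M$ through this minimum such that, locally:
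\begin{itemize}
\item the restriction of $f$ to $\mathcal M$ is $C^2$;
\item there is $c>0$ such that $\abs n\ge c$ for all $x\notin\mathcal M$ and $n\in\partial f(x)$;
\item for all $x$, all $x'\in\mathcal M$ and all $n\in\partial f(x)$, the projection of $n-\nabla_{\mathcal M}f(x')$ on the tangent space of $\mathcal M$ at $x'$ has norm at most $C\abs{x-x'}$.
\end{itemize}
Let $u$ be the component of $x$ tangent to $\mathcal M$ at $0$. The first bound of \eqref{eq:UV} is the quadratic growth. The third is the last property with $x'=0$, and it holds at every point of differentiability.

For the second bound, let $x$ be near $0$, and let $x'$ minimize $f+\frac c2\abs{\cdot-x}$ on a fixed small closed ball centred at $0$. Then $f(x')+\frac c2\abs{x'-x}\le f(x)$.
So $x'$ is interior to the ball, and $\partial f(x')$ contains a vector of norm at most $c/2$. Thus $x'\in\mathcal M$, and $\abs w\le\abs{x-x'}+C\abs{x'}^2\le Cf(x)$.

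Suppose that the Euler condition fails. For some $\varepsilon>0$, the origin is then adherent to the semialgebraic set of the points $x\ne0$ at which $f$ is differentiable and $\abs{\nabla f(x)^\top Ax-f(x)}\ge\varepsilon f(x)$.
By the curve selection lemma \cite{BCR98}, this set contains a semialgebraic curve which tends to $0$. Along this curve $f$ is eventually strictly monotone, so we can parametrize it as $x(v)$ with $f(x(v))=v$.
The curve $\tilde x(v)=D_v^{-1}x(v)$ is semialgebraic and bounded. Its Puiseux expansion shows that $v\tilde x'(v)\to0$.
Differentiating $f(D_v\tilde x(v))=v$, we get
\[
\abs{v-\nabla f(x)^\top Ax}=\big\lvert(D_v\nabla f(x))^\top v\tilde x'(v)\big\rvert\le Mv\,\abs{v\tilde x'(v)}=o(v) \enspace,
\]
which is a contradiction.

\emph{Case (c).}
Since $f_0$ is positive on the axes, each $1/\alpha_i$ is a positive even integer.
The functions $f(D_v\,\cdot)/v$ converge to $f_0$ in $C^1$ on bounded sets as $v\to0$.
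Every $x\ne0$ can be written $x=D_v\tilde x$, with $v=f_0(x)$ and $\tilde x$ in the compact set $\{f_0=1\}$.
Hence $f(x)/v\to1$ as $x\to0$, $D_v\nabla f(x)/v$ is bounded, and $\nabla f(x)^\top Ax/v=\nabla f_0(\tilde x)^\top A\tilde x+o(1)=1+o(1)$. This gives \eqref{eq:E1}. \qed

\section{Proof of Proposition~\ref{prop:fail}}\label{sec:fail}

We couple the run with the run on the isotropic model $\abs{x_d}$, as \cite{Gis26} does with a quadratic model.
We use L\'evy's form of the Borel--Cantelli lemma: for an adapted sequence $\xi_t\in[0,1]$, the series $\sum_t\xi_{t+1}$ and $\sum_t\E[\xi_{t+1}\mid\Fcal_t]$ almost surely converge or diverge together.
Write $\bar x=(x_1,\dots,x_{d-1})$, and let $\mathcal A=\{\sum_t\abs{m_t}<\infty\}$.

On $\mathcal A$, we have $\sum_t\sigma_t\abs{Y_{t+1}}<\infty$. The vector $Y_{t+1}$ is one of $\lambda!$ nondegenerate Gaussian vectors, so $\Prob(\abs{Y_{t+1}}\ge c\mid\Fcal_t)\ge1/2$ for some $c>0$.
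L\'evy's lemma with $\xi_{t+1}=\min(\sigma_t,1)\ind_{\{\abs{Y_{t+1}}\ge c\}}$ shows that $\sum_t\sigma_t<\infty$ almost surely on $\mathcal A$.

The points of a population are ranked according to
\[
\abs{m_{t,d}/\sigma_t+U^i_d}+2\bar m_t^\top\bar U^i+\sigma_t\abs{\bar U^i}^2 \enspace.
\]
Given $\Fcal_t$ and the $\bar U^i$, the first terms are independent, with densities bounded by one.
So this ranking differs from the ranking by the first term with conditional probability at most $C(\abs{m_t}+\sigma_t)$.
By L\'evy's lemma, almost surely on $\mathcal A$, the two rankings agree for all large $t$.

Let $Y^0_{t+1}$ be the displacement given by the second ranking. Conditionally on $\Fcal_t$, $\bar Y^0_{t+1}$ is a centred isotropic Gaussian vector. For $s\ge1$ and $t\ge s$, set
\[
z^s_t=\bar m_s+c_m\sum_{s\le k<t}\sigma_k\bar Y^0_{k+1} \enspace.
\]
Almost surely $\bar m_s\ne0$, and $1/\abs z$ is superharmonic on $\R^{d-1}$ because $d-1\ge3$.
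Given $\Fcal_s$, the sequence $1/\abs{z^s_t}$ is therefore a nonnegative supermartingale, and it is almost surely bounded.
Hence, almost surely, none of the sequences $z^s$ tends to zero. But on $\mathcal A$, for $s$ large enough, $z^s_t=\bar m_t\to0$. Thus $\Prob(\mathcal A)=0$. \qed

\begin{thebibliography}{AAGM22}

\bibitem[AAGM22]{AAGM22} Y.~Akimoto, A.~Auger, T.~Glasmachers and D.~Morinaga. Global linear convergence of evolution strategies on more than smooth strongly convex functions. \emph{SIAM J. Optim.}, 32, 2022.

\bibitem[AAH13]{AAH13} O.~Ait Elhara, A.~Auger and N.~Hansen. A median success rule for non-elitist evolution strategies: study of feasibility. In \emph{GECCO}, 2013.

\bibitem[AH16]{AH16} A.~Auger and N.~Hansen. Linear convergence of comparison-based step-size adaptive randomized search via stability of Markov chains. \emph{SIAM J. Optim.}, 26, 2016.

\bibitem[AM08]{AM08} D.~V. Arnold and A.~MacLeod. Step length adaptation on ridge functions. \emph{Evol. Comput.}, 16, 2008.

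\bibitem[AO13]{AO13} Y.~Akimoto and Y.~Ollivier. Objective improvement in information-geometric optimization. In \emph{FOGA XII}, 2013.

\bibitem[BCR98]{BCR98} J.~Bochnak, M.~Coste and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem[DH97]{DH97} P.~Dayan and G.~E. Hinton. Using expectation-maximization for reinforcement learning. \emph{Neural Comput.}, 9, 1997.

\bibitem[DJ22]{DJ22} D.~Davis and L.~Jiang. A local nearly linearly convergent first-order method for nonsmooth functions with quadratic growth. arXiv:2205.00064.

\bibitem[Gis24]{Gis24} A.~Gissler. \emph{Linear convergence of evolution strategies with covariance matrix adaptation}. PhD thesis, Institut Polytechnique de Paris, 2024.

\bibitem[Gis26]{Gis26} A.~Gissler. Linear convergence of evolution strategies to local minima by coupling with quadratic models. arXiv:2611.32263.

\bibitem[GK22]{GK22} T.~Glasmachers and O.~Krause. Convergence analysis of the Hessian estimation evolution strategy. \emph{Evol. Comput.}, 30, 2022.

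\bibitem[GSS+10]{GSS10} T.~Glasmachers, T.~Schaul, Y.~Sun, D.~Wierstra and J.~Schmidhuber. Exponential natural evolution strategies. In \emph{GECCO}, 2010.

\bibitem[Haj82]{Haj82} B.~Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. \emph{Adv. Appl. Probab.}, 14, 1982.

\bibitem[HL23]{HL23} X.~Y. Han and A.~S. Lewis. Survey descent: a multipoint generalization of gradient descent for nonsmooth optimization. \emph{SIAM J. Optim.}, 33, 2023.

\bibitem[HMK03]{HMK03} N.~Hansen, S.~D. M\"uller and P.~Koumoutsakos. Reducing the time complexity of the derandomized evolution strategy with covariance matrix adaptation (CMA-ES). \emph{Evol. Comput.}, 11, 2003.

\bibitem[KA26]{KA26} R.~Kimura and Y.~Akimoto. Beyond IGO-flow: toward convergence analysis of IGO in continuous spaces. arXiv:2606.17523.

\bibitem[KT81]{KT81} G.~Kjellstr\"om and L.~Tax\'en. Stochastic optimization in system design. \emph{IEEE Trans. Circuits Syst.}, 28, 1981.

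\bibitem[Lew02]{Lew02} A.~S. Lewis. Active sets, nonsmoothness, and sensitivity. \emph{SIAM J. Optim.}, 13, 2002.

\bibitem[LO13]{LO13} A.~S. Lewis and M.~L. Overton. Nonsmooth optimization via quasi-Newton methods. \emph{Math. Program.}, 141, 2013.

\bibitem[Pis86]{Pis86} G.~Pisier. Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Math. 1206. Springer, 1986.

\bibitem[Ski06]{Ski06} J.~Skilling. Nested sampling for general Bayesian computation. \emph{Bayesian Anal.}, 1, 2006.

\bibitem[SOP]{SOP} A stochastic optimization perspective on evolution strategies. arXiv:2612.39859.

\bibitem[TAH23]{TAH23} C.~Tour\'e, A.~Auger and N.~Hansen. Global linear convergence of evolution strategies with recombination on scaling-invariant functions. \emph{J. Global Optim.}, 86, 2023.

\bibitem[YG05]{YG05} B.~Yuan and M.~Gallagher. On the importance of diversity maintenance in estimation of distribution algorithms. In \emph{GECCO}, 2005.

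\end{thebibliography}

\end{document}
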